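# Renormalized Pruning and the Star Domain Conjecture for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The star domain conjecture says that a wide network has one low-loss parameter, the star model, that is joined to every trained solution by a low-loss straight line once the neurons are permuted. We prove this for fully connected ReLU classifiers of any depth, under regularity conditions that cover both the standard and the mean-field scaling. The star model is a pruned and renormalized network. At fixed depth, the required width is polynomial in the inverse margin, polylogarithmic in the sample size and independent of the input dimension. Most permutations work, so any two such solutions are also joined by a path with one bend. For general convex Lipschitz losses, we prove the star property after renormalizing the output by one scalar. Without that scalar, it fails at every width and depth.

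## 1 Introduction

Independently trained networks can often be joined by a low-loss path with a single bend [2]. Entezari et al. [3] conjectured that no bend is needed after permuting neurons. Experiments support this mainly at very large widths. Sonthalia et al. [4] therefore proposed the *star domain conjecture*: one star model is linearly connected, up to permutation, to all the solutions.

Star centers have been studied for the negative perceptron [6]. They are known to exist for finitely many typical minima of linear networks and of two-layer teacher-student networks [5]. Straight paths are known for two-layer networks at initialization [3] or in the mean-field regime [7], and for deep networks with independent neurons [7]. The width bounds in [3, 7] are exponential in the input dimension, and grow as a tower in the depth. Other results give paths with more bends [8, 9, 10], for example ten segments for noise-stable deep networks [8]. To our knowledge, neither a star model nor a one-bend path has been established for trained deep nonlinear networks.

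We obtain both from the idea behind Rawson's Renormalized Pruning [1]: when part of a network is removed, rescaling what remains restores the function. We use it once to build the star model, and again to restore the output that is lost along a segment. Section 2 gives the construction and the theorems. Section 3 applies them to trained networks, and Section 4 concludes.

## 2 Method and Theoretical Results

As in [7, 8], networks are fully connected and have no biases. A constant input coordinate supplies biases in the first layer. A network $\theta=(W_1,\dots,W_L)$ of depth $L\ge2$ computes
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad f_\theta(x)=z_L\in\mathbb R^q,$$
where $\sigma$ is the ReLU and $\|x\|\le1$. Hidden layers have width $m$ unless stated otherwise. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The positive constants $C_L,c_L$ depend only on $L$ and may change between statements.

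A permutation $\pi$ reorders the neurons within each hidden layer. It acts linearly on $\theta$, and $f_{\pi\theta}=f_\theta$. For an average loss $\mathcal L$, the barrier [3] is
$$B(\theta,\theta')=\sup_{t\in[0,1]}\Big[\mathcal L\big((1-t)\theta+t\theta'\big)-(1-t)\mathcal L(\theta)-t\mathcal L(\theta')\Big].$$

Two dense networks interfere when their weights are added. Our star model occupies only $k\ll m$ neurons per layer, see Algorithm 1. Its signal is strong enough to take over those neurons, but barely affects the output of the rest.

> **Algorithm 1: Star Model**
>
> **Input:** a depth-$L$ network of any width with all $\|W_\ell\|_F\le1$; widths $k\le m$; scales $K,\Lambda>0$.
>
> **Output:** a network $\theta^\star$ of width $m$.
>
> 1. *Prune and renormalize.* For each hidden layer in turn, let $w_i$ and $a_i$ be the current incoming and outgoing weight vectors of neuron $i$. Put $Z=\sum_i\|a_i\|\|w_i\|$. Replace the layer by $k$ independent draws from the distribution $\|a_i\|\|w_i\|/Z$. Give each drawn neuron the weights $w_i/(\sqrt k\|w_i\|)$ and $Za_i/(\sqrt k\|a_i\|)$. Call the final network $g$, with layers $G_1,\dots,G_L$. If $Z=0$ at any stage, take all $G_\ell=0$.
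> 2. *Embed.* Pad $g$ with zeros to width $m$. Multiply the first $L-1$ layers by $\Lambda$ and the last by $K\Lambda^{1-L}$, so that $f_{\theta^\star}=Kg$.

Step 1 is Maurey's sampling argument [13]. When $N$ neurons have equal probability, it multiplies each survivor by $N/k$, which is the factor used in [1]. Keeping a narrow network in the spare neurons of a wide one is an idea of [8], where separate path segments first empty those neurons. Here the whole handover takes place on one segment, and the neurons are never emptied.

**Definition.** Let $R\ge1$ and $\delta\in(0,1]$. A network is *$(R,\delta)$-regular at $x$* if $\|W_1x\|\le R\sqrt m$, if $\|W_\ell\|\le R$ for $2\le\ell\le L$, and if at least one of the following holds:

- **(a)** $\|W_L\|\le\delta$.
- **(b)** For all $2\le\ell\le L-1$ and $u\ge\delta$, at most $Rum$ coordinates of $z_\ell(x)$ lie in $(-u,u)$.

Condition (a) fits the mean-field scaling, where $\|W_L\|$ has order $m^{-1/2}$. Condition (b) fits the standard scaling, and says that preactivations do not accumulate at the kink of the ReLU. Neither condition assumes independent weights or a particular optimizer.

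**Theorem 1.** *Let $g$ have width $k$ and all $\|G_\ell\|\le1$. Let $K,R\ge1$ and $\eta\in(0,1]$. There are $\Lambda$ and $\delta$, independent of $m$ and with $1/\delta\le(2kKR/\eta)^{C_L}$, such that the following holds for all $m\ge q/\delta$. If $\theta^\star$ is given by Step 2 and $\theta$ is $(R,\delta)$-regular at $x$, then for a uniformly random $\pi$,*
$$\mathbb E_\pi\sup_{t\in[0,1]}\big\|f_{(1-t)\pi\theta+t\theta^\star}(x)-(1-t)^Lf_\theta(x)-t^Lf_{\theta^\star}(x)\big\|\le\eta .$$

All proofs are in the appendix. Ito et al. [12] observed the weights $(1-t)^L$ and $t^L$ for pairs of wide trained networks, and derived them under assumptions on the pair. In Theorem 1, one fixed endpoint has this behavior with every regular network.

We now turn to the conjecture. Let $\mathcal L$ be the average cross-entropy on $n$ examples $(x_i,y_i)$ with $q\ge2$ classes. The data have *margin* $\gamma\in(0,1]$ if some depth-$L$ network of any width, with all $\|W_\ell\|_F\le1$, satisfies
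$$f(x_i)_{y_i}-f(x_i)_j\ge\gamma\qquad\text{for all } i \text{ and } j\ne y_i .$$
If any depth-$L$ network strictly classifies the data, normalizing its layers shows that such a $\gamma$ exists. For $\varepsilon\in(0,1)$, set
$$k=\Big\lceil \frac{64L^2\log(2n)}{\gamma^2}\Big\rceil,\qquad K=\frac2\gamma\Big(\frac{2L\log q}{\varepsilon}\Big)^{L}\log\frac{2q}{\varepsilon}.\tag{1}$$

**Theorem 2 (star domain).** *Suppose the data have margin $\gamma$. Let $R\ge1$ and $\varepsilon,\kappa\in(0,1)$. There is a $\delta$ with*
$$\frac1\delta\le\Big(\frac{R\log(4nq)}{\gamma\varepsilon\kappa}\Big)^{C_L}$$
*such that every width $m\ge q/\delta$ admits a network $\theta^\star$ with $\mathcal L(\theta^\star)\le\varepsilon$ and the following property. For every $\theta$ that is $(R,\delta)$-regular at the training inputs, all but at most a fraction $\kappa$ of the permutations $\pi$ satisfy*
$$\mathcal L\big((1-t)\pi\theta+t\theta^\star\big)\le(1-t)^L\mathcal L(\theta)+\varepsilon\qquad\text{for all }t\in[0,1].\tag{2}$$
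*In particular, $B(\pi\theta,\theta^\star)\le\varepsilon$.*

The same $\theta^\star$ serves every loss level. Its norms do not depend on $m$, though they may exceed $R$.

Cross-entropy tolerates a large $K$, but other losses do not. The two weights in Theorem 1 sum to less than one inside the segment, just as a pruned sum has too little total weight. We correct this with one scalar:
$$\widehat f_t=\frac{f_{(1-t)\pi\theta+t\theta^\star}}{(1-t)^L+t^L},\qquad\lambda_t=\frac{t^L}{(1-t)^L+t^L}.$$
Related corrections are used experimentally in [11, 12]. By Theorem 1, $\widehat f_t$ is close to the ensemble $(1-\lambda_t)f_\theta+\lambda_tf_{\theta^\star}$.

On the ball $\mathcal B_R=\{\theta:\|W_\ell\|_F\le R\text{ for all }\ell\}$, we get explicit rates and a star model inside the same ball.

**Theorem 3.**

*(i) Let $\mathcal L$ be the expectation, assumed finite, of a loss that is convex and 1-Lipschitz in the output, under any data distribution. For all $m$ and $R>0$ there is a $\theta^\star\in\mathcal B_R$ such that every $\theta\in\mathcal B_R$ has a permutation with*
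$$\mathcal L(\widehat f_t)\le(1-\lambda_t)\mathcal L(\theta)+\lambda_t\min_{\mathcal B_R}\mathcal L+3L(2R)^Lm^{-1/4}\qquad\text{for all }t\in[0,1].$$

*(ii) Let $\mathcal L$ be cross-entropy on data with margin $\gamma$, and take $k,K$ from (1). If $R^L\ge K$ and $m\ge64L^2R^{2L}k/\varepsilon^2$, there is a $\theta^\star\in\mathcal B_R$ such that every $\theta\in\mathcal B_R$ satisfies (2) for some $\pi$.*

Part (i) applies to test loss as well as training loss. Its renormalization cannot be dropped, whatever star model is chosen.

**Theorem 4.** *Take scalar inputs and outputs, and $\mathcal L(\theta)=|f_\theta(1)-1|$. For all $L\ge2$ and $m\ge1$, there are three zero-loss networks in $\mathcal B_2$, each fixed by every permutation, with the following property. For every $\theta^\star$, of any norm, one of the three segments to $\theta^\star$ contains a point of loss at least $1/37$.*

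## 3 Results for Trained Networks

We report no experiments. Instead, we give consequences of Theorem 2 and verify its hypothesis near a standard initialization.

**Corollary 5.** *In the setting of Theorem 2:*

1. *Let $\theta$ be random with a permutation-invariant law, such as the output of SGD from an initialization that is i.i.d. within each layer. Then $B(\theta,\theta^\star)\le\varepsilon$, with no permutation, with probability at least $\Pr(\theta\text{ is regular})-\kappa$.*
2. *Any collection of fewer than $1/\kappa$ regular networks has a common star model, with no permutations. In particular, for $\kappa<1/2$, any two are joined by a one-bend path with loss at most the larger endpoint loss plus $\varepsilon$.*
3. *If also $m\ge(R/\delta)^2$, a single star model satisfies the conclusion of Theorem 2 for all networks with $\max_\ell\|W_\ell\|\le R$, with no other condition.*

Next consider He initialization for unit inputs. The entries of $W_1^0$ are $N(0,2)$, those of the other $W_\ell^0$ are $N(0,2/m)$, and all are independent.

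**Proposition 6.** *Let $x_1,\dots,x_n$ be unit vectors, $m\ge q$, $\delta\in(0,1]$ and $r=\delta^{3/2}/(L6^L)$. With probability at least $1-C_Lne^{-c_Lm\delta^2}$, every $\theta$ with*
$$\|W_1-W_1^0\|\le r\sqrt m,\qquad \|W_\ell-W_\ell^0\|\le r\quad(2\le\ell\le L)$$
*is $(6,\delta)$-regular at all the $x_i$.*

The radius $r$ does not shrink with $m$. Convergence analyses of SGD in the lazy regime, such as [14], work in neighborhoods whose radius tends to zero.

## 4 Conclusion

A pruned and renormalized network is a star model for all regular solutions of a wide ReLU classifier. This proves the star domain conjecture for those solutions, and gives one-bend paths between them. For general convex Lipschitz losses on a norm ball, one scalar renormalization is sufficient and cannot be omitted.

The results have limits. The star model has low loss but is not a typical output of SGD. Regularity is a hypothesis, which we have not verified for every training schedule. The exponent in Theorem 2 grows exponentially with depth. Biases beyond the first layer and normalization layers are not covered.

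## References

[1] M. G. Rawson. Renormalized sparse neural network pruning. arXiv:2206.10088, 2022.

[2] T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov, A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. NeurIPS, 2018.

[3] R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.

[4] A. Sonthalia, A. Rubinstein, E. Abbasnejad, S. J. Oh. Do deep neural network solutions form a star domain? arXiv:2403.07968, 2024.

[5] Z. Lin, P. Li, L. Wu. Exploring neural network landscapes: star-shaped and geodesic connectivity. arXiv:2404.06391, 2024.

[6] B. L. Annesi et al. Star-shaped space of solutions of the spherical negative perceptron. Physical Review Letters, 2023.

[7] D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.

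[8] R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. NeurIPS, 2019.

[9] A. Shevchenko, M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. ICML, 2020.

[10] S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.

[11] K. Jordan, H. Sedghi, O. Saukh, R. Entezari, B. Neyshabur. REPAIR: Renormalizing permuted activations for interpolation repair. ICLR, 2023.

[12] A. Ito et al. Do we really need permutations? Impact of model width on linear mode connectivity. arXiv:2510.08023, 2025.

[13] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Transactions on Information Theory, 1993.

[14] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

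## A Appendix

### Proof of Theorem 1

Set
$$A=L\sqrt kR^L,\quad \Lambda=\frac{9KA}\eta,\quad H=2\Lambda^{L-1},\quad\beta=\frac{\eta}{3RH},\quad M=\frac{\sqrt kH^2}{\beta^{L}},\quad\delta=\Big(\frac{\eta}{3(7R^2)^LM}\Big)^{5^L}.$$
Then $1/\delta$ has the stated size, $\Lambda\ge A\ge LR$, and $m\ge1/\delta\ge k$.

**Decomposition.** Write $s=1-t$. Since $f_{s\pi\theta+t\theta^\star}=f_{s\theta+t\pi^{-1}\theta^\star}$, we may fix $\theta$ and permute the star model. Its layers become
$$\Lambda E_\ell G_\ell E_{\ell-1}^\top\quad(\ell<L),\qquad K\Lambda^{1-L}G_LE_{L-1}^\top .$$
Here $E_0=I$. For $\ell\ge1$, the columns of $E_\ell\in\mathbb R^{m\times k}$ are distinct, uniformly random coordinate vectors. For any fixed matrix $Q$ with $m$ columns,
$$\mathbb E\|QE_\ell\|_F^2=\frac km\|Q\|_F^2.\tag{3}$$

Let $z_\ell,h_\ell$ belong to $\theta$, and let $\tilde z_\ell,\tilde h_\ell$ belong to the interpolated network. Let $g_\ell$ be the activations of $g$, with $g_0=x$. For $1\le\ell<L$, define
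$$\zeta_\ell=\tilde z_\ell-s^\ell z_\ell,\qquad\xi_\ell=\tilde h_\ell-s^\ell h_\ell,\qquad e_\ell=E_\ell^\top\tilde h_\ell-(t\Lambda)^\ell g_\ell,$$
and put $\xi_0=e_0=0$. Homogeneity of $\sigma$ gives
$$\zeta_\ell=sW_\ell\xi_{\ell-1}+E_\ell v_\ell,\qquad \xi_\ell=\sigma(s^\ell z_\ell+\zeta_\ell)-\sigma(s^\ell z_\ell),\tag{4}$$
where $v_\ell=t\Lambda G_\ell E_{\ell-1}^\top\tilde h_{\ell-1}$. At the output,
$$\tilde z_L-s^Lf_\theta(x)-t^LKg(x)=sW_L\xi_{L-1}+tK\Lambda^{1-L}G_Le_{L-1}.\tag{5}$$
The first term is the effect of the star model on $\theta$. The second is the effect of $\theta$ on the star model.

**Size of the perturbations.** Put $\alpha_\ell=\|E_\ell^\top z_\ell\|$ and $\alpha=\sum_{\ell=1}^{L-1}\alpha_\ell$. Since $\|z_\ell\|\le R^\ell\sqrt m$, equation (3) gives $\mathbb E\alpha^2\le A^2$.

We have $\|\xi_\ell\|\le\|\zeta_\ell\|$ and $\|\zeta_1\|=\|v_1\|\le\Lambda$. For $\ell\ge2$,
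$$\|v_\ell\|\le t\Lambda(\|\xi_{\ell-1}\|+\alpha_{\ell-1}),\qquad \|\zeta_\ell\|\le sR\|\xi_{\ell-1}\|+\|v_\ell\|\le\Lambda(\|\xi_{\ell-1}\|+\alpha_{\ell-1}).$$
By induction, for all $t$ and $1\le\ell<L$,
$$\|v_\ell\|,\ \|\zeta_\ell\|,\ \|\xi_\ell\|\ \le\ \Lambda^{\ell-1}\Big(\Lambda+\sum_{1\le j<\ell}\alpha_j\Big)\ \le\ Y:=\Lambda^{L-2}(\Lambda+\alpha).\tag{6}$$
Moreover, $\mathbb EY^2\le H^2$.

**The second term of (5).** We have
$$E_\ell^\top\tilde z_\ell-(t\Lambda)^\ell G_\ell g_{\ell-1}=s^\ell E_\ell^\top z_\ell+sE_\ell^\top W_\ell\xi_{\ell-1}+t\Lambda G_\ell e_{\ell-1}.$$
Selecting coordinates commutes with $\sigma$, so
$$\|e_\ell\|\le\alpha_\ell+R\|\xi_{\ell-1}\|+\Lambda\|e_{\ell-1}\|.$$
Divide by $\Lambda^\ell$, apply (6) and sum over $\ell$. This gives
$$\Lambda^{1-L}\|e_{L-1}\|\le\frac\alpha\Lambda+\frac{LR(\Lambda+\alpha)}{\Lambda^2}.$$
The right side does not depend on $t$, and its expectation is at most $3A/\Lambda$. The expected supremum of the norm of the second term is therefore at most $3KA/\Lambda=\eta/3$.

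**The first term under (a).** Its norm is at most $\delta Y$, and $\delta\,\mathbb EY\le\delta H\le\eta/3$. This finishes case (a).

**The first term under (b).** Times with $s<\beta$ contribute at most $\beta RH=\eta/3$. For the remaining times, we show that $\xi_\ell$ has little mass in any fixed small set of directions. For $p>0$, define
$$\mathcal Q_p=\{Q:\|Q\|\le1,\ \|Q\|_F^2\le pm\},\qquad \nu_\ell(p)=\sup_{Q\in\mathcal Q_p}\mathbb E\sup_{s\ge\beta}\|Q\xi_\ell\|.$$
The matrices $Q$ are deterministic, with $m$ columns and any number of rows. We claim that
$$\nu_\ell(p)\le(7R^2)^{\ell-1}M\,p^{\,b_\ell}\quad\text{for all }p\ge\delta,\qquad b_\ell=\tfrac12\,5^{1-\ell}.\tag{7}$$

For $p\ge1$, this follows from $\nu_\ell\le H$. For $\ell=1$, the vector $\xi_1$ is supported on the coordinates selected by $E_1$. Thus $\|Q\xi_1\|\le\|QE_1\|_FY$, and (3) with Cauchy–Schwarz gives $\nu_1(p)\le\sqrt{pk}\,H$.

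Now let $\ell\ge2$. The same estimate, applied to (4), gives for every $p'>0$ and $Q'\in\mathcal Q_{p'}$
$$\mathbb E\sup_{s\ge\beta}\|Q'\zeta_\ell\|\le R\,\nu_{\ell-1}(p')+\sqrt{p'k}\,H,\tag{8}$$
because $Q'W_\ell/R\in\mathcal Q_{p'}$.

Fix $p\in[\delta,1]$ and $Q\in\mathcal Q_p$. Put $u=p^{1/5}\ge\delta$. Let $D$ be the diagonal matrix with entries $\mathbf 1[z_{\ell,i}>0]$, and write $\xi_\ell=D\zeta_\ell+\rho$. As in [14], the remainder comes only from sign changes:
$$|\rho_i|\le|\zeta_{\ell,i}|,\qquad \rho_i=0\ \text{ if }\ |\zeta_{\ell,i}|<s^\ell|z_{\ell,i}|.$$

Let $J$ be the set of $i$ for which $|z_{\ell,i}|<u$ or the $i$th column of $Q$ has norm greater than $u^2$. Neither $D$ nor $J$ depends on $t$ or $\pi$. By (b),
$$|J|\le Rum+pm/u^4\le2Rum .$$
For $i\notin J$ and $s\ge\beta$, a nonzero $\rho_i$ requires $|\zeta_{\ell,i}|\ge\beta^Lu$. Hence $|\rho_i|\le\zeta_{\ell,i}^2/(\beta^Lu)$. With $P_J$ the coordinate projection onto $J$,
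$$\|Q\xi_\ell\|\le\|QD\zeta_\ell\|+\|P_J\zeta_\ell\|+u^2\sum_{i\notin J}|\rho_i|\le\|QD\zeta_\ell\|+\|P_J\zeta_\ell\|+\frac{uY^2}{\beta^{L}}.$$
Both $QD$ and $P_J$ lie in $\mathcal Q_{2Ru}$. So (8) yields
$$\nu_\ell(p)\le2R\,\nu_{\ell-1}(2Ru)+2\sqrt{2Ruk}\,H+uH^2\beta^{-L}.$$

Apply the induction hypothesis at $2Ru\ge\delta$. We have $(2Ru)^{b_{\ell-1}}\le\sqrt{2R}\,p^{b_\ell}$ and $u\le\sqrt u\le p^{b_\ell}$. Therefore
$$\nu_\ell(p)\le\big(2R\sqrt{2R}+2\sqrt{2R}+1\big)(7R^2)^{\ell-2}Mp^{b_\ell}.$$
The first factor is at most $7R^2$, which proves (7).

Finally, $\|W_L/R\|_F^2\le q\le\delta m$, so $W_L/R\in\mathcal Q_\delta$. The times with $s\ge\beta$ contribute at most
$$R\,\nu_{L-1}(\delta)\le(7R^2)^LM\delta^{5^{-L}}=\eta/3 .$$
The three contributions sum to at most $\eta$. ∎

### Proof of Theorem 2

We first bound the pruning error.

**Lemma 7.** *Applied to a network $f$, Step 1 returns $g$ with all $\|G_\ell\|_F\le1$. For any input distribution, some outcome satisfies $\mathbb E_x\|f(x)-g(x)\|\le L/\sqrt k$. For any $n$ inputs, some outcome satisfies $\max_i\|f(x_i)-g(x_i)\|\le L\sqrt{8\log(2n)/k}$.*

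*Proof.* Consider one stage. By Cauchy–Schwarz, $Z\le1$. If $Z=0$, the current network is the zero function and no further error arises. Otherwise the two modified matrices have Frobenius norms $1$ and $Z$, so the norm bounds persist.

Let $h$ be the input to the layer, so $\|h\|\le1$. The next preactivation becomes an average of $k$ independent vectors of norm at most $1$. Their mean is the old preactivation $\sum_ia_i\sigma(w_i\cdot h)$. The error therefore has expected norm at most $1/\sqrt k$.

Changing one draw changes this norm by at most $2/k$. By McDiarmid's inequality, it exceeds $(1+\sqrt{2\log(2n)})/\sqrt k$ with probability at most $1/(2n)$. So some outcome has error at most $\sqrt{8\log(2n)/k}$ at all $n$ inputs. Likewise, some outcome has mean error at most $1/\sqrt k$.

Later layers are 1-Lipschitz. Choose a suitable outcome at each of the $L-1$ stages and add the errors. ∎

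Apply Lemma 7 to a network of margin $\gamma$, with $k$ from (1). Each logit difference changes by at most $4L\sqrt{\log(2n)/k}\le\gamma/2$. So $g$ has margin at least $\gamma/2$.

Fix a training example $(x,y)$ and write $\mathrm{CE}(v)=\log(1+\sum_{j\ne y}e^{v_j-v_y})$. We claim that for all $v\in\mathbb R^q$ and $t\in[0,1]$, with $c=(1-t)^L$,
$$\mathrm{CE}\big(cv+t^LKg(x)\big)\le c\,\mathrm{CE}(v)+\varepsilon/2.\tag{9}$$
Put $\tau=\varepsilon/(2L\log q)$.

Suppose $t\le\tau$. Adding $t^LKg(x)$ cannot increase the loss. Convexity gives
$$\mathrm{CE}(cv)\le c\,\mathrm{CE}(v)+(1-c)\log q,$$
and $1-c\le L\tau$. This proves (9) in this case.

Suppose $t\ge\tau$. Then $t^LK\gamma/2\ge\log(2q/\varepsilon)$. Since $v_j-v_y\le\mathrm{CE}(v)$, the left side of (9) is at most
$$\log\Big(1+\frac\varepsilon2e^{c\,\mathrm{CE}(v)}\Big)\le c\,\mathrm{CE}(v)+\frac\varepsilon2 .$$

Now take $\theta^\star$ from Theorem 1 with $\eta=\varepsilon\kappa/3$. Substituting (1) gives the stated bound on $1/\delta$. Equation (9) at $t=1$ gives $\mathcal L(\theta^\star)\le\varepsilon/2$.

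Cross-entropy is $\sqrt2$-Lipschitz. Let $X(\pi)$ be $\sqrt2$ times the average, over training inputs, of the supremum in Theorem 1. By (9), for all $t$,
$$\mathcal L\big((1-t)\pi\theta+t\theta^\star\big)\le(1-t)^L\mathcal L(\theta)+\varepsilon/2+X(\pi).$$
Since $\mathbb EX\le\sqrt2\,\eta$, Markov's inequality gives $\Pr(X>\varepsilon/2)\le\kappa$. This proves (2). The barrier bound follows from $\mathcal L\ge0$ and $(1-t)^L\le1-t$. ∎

### Proof of Theorem 3

Let $\theta^\star\in\mathcal B_R$ be supported on the first $k$ neurons of each hidden layer. Form $\theta'$ from $\pi\theta$ by zeroing all weights into or out of those neurons.

Under a random $\pi$, each weight is zeroed with probability at most $2k/m$. So for some $\pi$, the Frobenius distances between the layers of $\pi\theta$ and $\theta'$ sum to at most $LR\sqrt{2k/m}$.

The networks $\theta'$ and $\theta^\star$ use disjoint hidden neurons, so
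$$f_{(1-t)\theta'+t\theta^\star}=(1-t)^Lf_{\theta'}+t^Lf_{\theta^\star}.$$
Within $\mathcal B_R$, changing one layer by $\Delta$ changes the output by at most $R^{L-1}\|\Delta\|_F$. Replacing $\theta'$ by $\pi\theta$ on both sides gives, for all $t$ and $\|x\|\le1$,
$$\big\|f_{(1-t)\pi\theta+t\theta^\star}(x)-(1-t)^Lf_\theta(x)-t^Lf_{\theta^\star}(x)\big\|\le2LR^L\sqrt{2k/m}.\tag{10}$$

(i) Take a minimizer of $\mathcal L$ on $\mathcal B_R$ and divide its layers by $R$. Run Algorithm 1 with $k=\lceil\sqrt m\rceil$, $\Lambda=R$ and $K=R^L$. By Lemma 7, some outcome has $\theta^\star\in\mathcal B_R$ and
$$\mathcal L(\theta^\star)\le\min_{\mathcal B_R}\mathcal L+LR^Lm^{-1/4}.$$
Divide (10) by $(1-t)^L+t^L\ge2^{1-L}$, and use $k\le2\sqrt m$. Then $\widehat f_t$ is within $2L(2R)^Lm^{-1/4}$ of $(1-\lambda_t)f_\theta+\lambda_tf_{\theta^\star}$. Convexity and the Lipschitz property give the claim.

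(ii) Take $g$ from the proof of Theorem 2 and $\Lambda=K^{1/L}\le R$. Then $\theta^\star\in\mathcal B_R$. By (9) and (10), the loss on the segment is at most
$$(1-t)^L\mathcal L(\theta)+\varepsilon/2+4LR^L\sqrt{k/m}.$$
The last term is at most $\varepsilon/2$. ∎

### Proof of Theorem 4

Let $\mathbf u=(1,\dots,1)^\top/\sqrt m$. Put $U_1=\mathbf u$, $U_L=\mathbf u^\top$, and $U_\ell=\mathbf u\mathbf u^\top$ for the other layers. Define
$$\theta_r=(rU_1,\dots,rU_{L-1},r^{1-L}U_L),\qquad r\in\{2^{-1/(L-1)},\,1,\,2^{1/(L-1)}\}.$$
These networks lie in $\mathcal B_2$, have zero loss and are fixed by all permutations.

Let $\theta^\star=(W_1^\star,\dots,W_L^\star)$ be arbitrary. On the segment from $\theta_r$, consider the time $t=r/(1+r)$. There $(1-t)r=t$, so layer $\ell<L$ equals $t(U_\ell+W_\ell^\star)$. The last hidden activation is thus $t^{L-1}\bar h$, where $\bar h$ does not depend on $r$. The output is
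$$F(t)=(1-t)^LU_L\bar h+t^LW_L^\star\bar h .$$

The three times are $1/2$ and $(1\pm\omega)/2$, where
$$\omega=\tanh\frac{\log2}{2(L-1)}\ge\frac1{3(L-1)}$$
by concavity of $\tanh$ on $[0,\infty)$. Consequently,
$$F\big(\tfrac{1+\omega}2\big)+F\big(\tfrac{1-\omega}2\big)=2\chi F\big(\tfrac12\big),\qquad \chi=\frac{(1+\omega)^L+(1-\omega)^L}2\ge1+\binom L2\omega^2\ge\frac{19}{18}.$$
If all three outputs were in $(36/37,\,38/37)$, we would have $\chi<19/18$. This is a contradiction. ∎

### Proof of Corollary 5

For part 1, $\theta$ has the same law as $\pi\theta$ with $\pi$ independent and uniform. Apply Theorem 2 conditionally on $\theta$.

For part 2, a union bound gives one $\pi$ that satisfies (2) for every network in the collection. Then $\pi^{-1}\theta^\star$ is a star model for the unpermuted networks.

For part 3, let $T$ multiply $W_1$ by $\sqrt m$ and divide $W_L$ by $\sqrt m$. This map is linear, preserves $f_\theta$ and commutes with permutations. It sends each of the given networks to a regular network of type (a). So $T^{-1}\theta^\star$ is the required star model. ∎

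### Proof of Proposition 6

We use three standard facts.

- A matrix of independent standard Gaussians with at most $m$ rows and columns has norm at most $3\sqrt m$, except with probability $e^{-m/2}$.
- An average of $m$ i.i.d. subexponential variables deviates from its mean by a fixed amount with probability exponentially small in $m$.
- An empirical distribution function of $m$ i.i.d. samples is uniformly within $\delta/2$ of the true one, except with probability $2e^{-m\delta^2/2}$ (Dvoretzky–Kiefer–Wolfowitz–Massart).

Fix a training input. Given earlier layers with nonzero activation, $\|h_\ell^0\|^2/\|h_{\ell-1}^0\|^2$ for $2\le\ell<L$ is an average of $m$ independent copies of $2\sigma(N(0,1))^2$, which has mean $1$. The same holds for $\|h_1^0\|^2/m$. So, except with probability $C_Lne^{-c_Lm}$, at all training inputs,
$$\|W_1^0x\|\le2\sqrt m,\qquad\|W_\ell^0\|\le5\quad(\ell\ge2),\qquad\|h_\ell^0\|^2\ge m/2\quad(1\le\ell<L).$$

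For $2\le\ell<L$, condition on earlier layers with $\|h_{\ell-1}^0\|^2\ge m/2$. The coordinates of $z_\ell^0$ are then i.i.d. centered Gaussians of variance at least $1$. Each lies in $(-2u,2u)$ with probability at most $2u$. By the third fact and a union bound, with the stated probability at most $(2u+\delta)m$ of them lie there, simultaneously for all $u$, these layers and all training inputs.

For $\theta$ in the stated neighborhood, $\|W_1x\|\le3\sqrt m$ and $\|W_\ell\|\le6$ for $\ell\ge2$. Also $\|z_1-z_1^0\|\le r\sqrt m$, and for $\ell\ge2$,
$$\|z_\ell-z_\ell^0\|\le6\|z_{\ell-1}-z_{\ell-1}^0\|+r6^{\ell-1}\sqrt m .$$
Hence $\|z_\ell-z_\ell^0\|\le\ell6^{\ell-1}r\sqrt m\le\delta^{3/2}\sqrt m$.

For $u\ge\delta$, at most $\delta^3m/u^2\le um$ coordinates move by $u$ or more. So at most $(2u+\delta+u)m\le4um$ coordinates of $z_\ell$ lie in $(-u,u)$. This gives condition (b) with $R=6$. ∎
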